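\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\si}{\sigma}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\ax}[3]{\par\medskip\noindent #1.\ \textbf{#2} (#3):\ }
\newcommand{\eop}{\hfill\rule{6pt}{6pt}\par\medskip}

\begin{document}

\title{The core without non-levelness: some lower bounds for axiomatizations
by closed and scale-invariant reduced games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhattacharya (2022) gave two axiomatizations of the core on the entire class of
NTU games with bounded sets of individually rational pay-offs. Both use reduced
games on all proper coalitions, whereas two-player reduced games suffice under
non-levelness. We show that both need every coalition of $n-1$ out of $n$
players, \emph{whichever} reduced game is used, provided that it keeps the agreed
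pay-offs feasible, has a closed graph and does not depend on the utility scales
of the departing players. The bound for consistency and its converse extends to
every strongly antimonotonic subsolution of the core that is non-empty on
balanced games. For closed and ordinally invariant reduced games with at most $k$
players we also find, among the strongly antimonotonic solutions, the least
attainable extension of the core and its greatest attainable anonymous and
translation covariant subsolution.
\end{abstract}

\noindent JEL Classification No.: C71.

\newpage

\section{Introduction}

Most axiomatizations of the core of games with non-transferable utility (NTU)
rest on reduced games (see, e.g., Peleg, 1985, 1992; Tadenuma, 1992; Nagahisa and
Yamato, 1992; Hwang, 2013). Part of the appeal of this approach is that a large
game can be examined through small ones. In a non-level game, an efficient
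pay-off vector is in the core exactly when its restrictions are in the cores of
all the \emph{two-player} reduced games of Davis and Maschler (1965); see Peleg
(1985, 1992).

However, non-levelness excludes important models such as hedonic games, and
without it the core is not Davis-Maschler consistent. Bhattacharya (2022),
building on Nagahisa and Yamato (1992) and Keiding (1986), dispensed with
non-levelness by using the ``strong secession'' reduced game, in which the
remaining players lose all contact with those who leave. His axioms refer to the
reduced games on \emph{all} proper coalitions. It is clear that this particular
reduced game requires large coalitions, since it discards so much. The question
is whether some better reduced game could do on the entire class of games what
that of Davis and Maschler does on the non-level class.

We show that none can, if it has three properties common to the secession,
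Davis-Maschler and Moulin (1985) constructions: the agreed pay-offs stay
feasible, the graph is closed, and the utility scales of the departing players
are irrelevant. Under these conditions, consistency and converse consistency
force the use of every coalition with $n-1$ players. This holds for the core, and
for every subsolution of it which is non-empty on balanced games and satisfies a
strong form of Keiding's antimonotonicity. If either closedness or scale
invariance is dropped, the required size falls from $n-1$ to one (Theorem 1).

Behind this lies an extremal property of strong secession. On games whose pay-off
sets are bounded above, no reduced game with the three properties that makes the
core consistent detects any blocking which strong secession misses (Theorem 2).
We deduce exactly how far the coalitions used in Bhattacharya's two
characterizations can be thinned out (Theorem 3). Finally, for ordinally
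invariant reduced games with at most $k$ players, we determine how near to the
core a strongly antimonotonic solution can come from outside and, given anonymity
and translation covariance, from inside (Theorem 4).

The earlier negative results known to us concern a fixed reduced game (e.g.,
Klaus, 2017, for roommate markets), while ours cover a whole class of them. Some
ingredients are borrowed. Arguing with changes of utility scale that leave a
given point fixed goes back to Shapley (1969). Looking for a least extension and
a greatest subsolution follows Thomson (1994). Two of the reduced games in our
positive results are variants of the reduction of Serrano and Volij (1998).

Section 2 fixes the notation and Section 3 lists the axioms. Section 4 contains
the lower bounds. Section 5 studies what small reduced games can achieve, and
Section 6 concludes.

\section{Preliminary definitions and notation}

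The set $U$ of potential players is finite or infinite. A coalition is a
non-empty finite subset of $U$, and $\subset$ denotes proper inclusion. For
$y,z\in\R^S$ we write $y\gg z$ if $y_i>z_i$ for all $i\in S$. The restriction of
$y$ to $P\subseteq S$ is $y_P$, and $y(P)=\sum_{i\in P}y_i$. We put
\[ [z]=\{y\in\R^S\mid y\le z\}. \]
The vector of ones is $\one$, and $\one_A$ is the indicator vector of $A$.

\hd{Definition 1} A \textbf{game} is a pair $(N,V)$, where $N$ is a coalition and
$V$ assigns to each coalition $S\subseteq N$ a non-empty, closed, proper subset
$V(S)$ of $\R^S$ which is comprehensive: $y\in V(S)$ implies $[y]\subseteq V(S)$.

\medskip
Let $b_j=\max V(\{j\})$. As in Bhattacharya (2022), our domain $\Gamma$ consists
of all games with the following property.

\hd{C1} For every coalition $S\subseteq N$ the set $\{y\in V(S)\mid y\ge b_S\}$
is bounded.

\medskip
A game is \emph{non-level} if the boundary of no $V(S)$ contains two distinct
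points $y\le z$. We do not assume this. A game is \emph{bounded above} if each
$V(S)$ lies in some set $[z]$; every such game is in $\Gamma$. We write
$V'\subseteq V$ if $V'(S)\subseteq V(S)$ for all $S\subseteq N$. We write
$V^m\to V$ if $V^m(S)\to V(S)$ for all $S\subseteq N$ in the Hausdorff distance
of the maximum norm.

A coalition $S$ \emph{blocks} $x\in\R^N$ if $y\gg x_S$ for some $y\in V(S)$. The
set of $x\in V(N)$ not blocked by $N$ is $X(N,V)$, and
$I(N,V)=\{x\in V(N)\mid x\ge b\}$.

\hd{Definition 2} A \textbf{solution} $\si$ assigns to each $(N,V)\in\Gamma$ a
set $\si(N,V)\subseteq V(N)$. The \textbf{core} $C(N,V)$ consists of the
$x\in V(N)$ that no coalition blocks. Inclusions between solutions are understood
game by game, and $\si$ is a \textbf{subsolution} of the core if
$\si\subseteq C$.

\medskip
A collection $\mathcal B$ of coalitions in $N$ is balanced if there are weights
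$w_Q>0$ with $\sum_{Q\in\mathcal B}w_Q\one_Q=\one_N$. A game is \emph{balanced}
if $y\in V(N)$ whenever $y_Q\in V(Q)$ for all members $Q$ of a balanced
collection. Balanced games in $\Gamma$ have non-empty cores (Scarf, 1967).

\hd{Definition 3} A \textbf{reduction} $R$ assigns to each $(N,V)\in\Gamma$, each
$x\in X(N,V)$ and each coalition $T\subset N$ a game $(T,R^x_TV)\in\Gamma$ such
that $x_T\in R^x_TV(T)$.

\medskip
No functional form is imposed. The \emph{strong secession} reduction $SS$ of
Bhattacharya (2022) gives the game $(T,V^x_T)$ in which $V^x_T(P)=V(P)$ for
$P\subset T$, while $V^x_T(T)$ is $V(T)$ if $x_T\in V(T)$ and $[x_T]$ otherwise.
It is immediate that
\begin{equation}\label{ss}
x_T\in C(T,V^x_T)\iff\text{no coalition $P\subseteq T$ blocks $x$ in $(N,V)$.}
\end{equation}

\hd{Definition 4} A \textbf{test family} $\F$ assigns to each coalition $N$ with
$|N|\ge2$ a collection $\F(N)$ of coalitions $T\subset N$. A coalition
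$T\subset N$ is \textbf{proximal} if $|T|=|N|-1$. The family is \textbf{full} if
every $\F(N)$ contains all the proximal coalitions of $N$.

\medskip
For $k\ge1$, let $\F_k(N)$ consist of the coalitions $T\subset N$ with
$|T|\le k$. This family is not full when $|U|\ge k+2$.

A \emph{$T$-rescaling} is a list $\varphi=(\varphi_j)_{j\in N}$ of increasing
bijections of $\R$ such that $\varphi_j$ is the identity for $j\in T$. It is
\emph{affine} if all the $\varphi_j$ are affine. It acts on vectors
coordinatewise, and on games by $(\varphi V)(S)=\varphi(V(S))$. It preserves
membership of $\Gamma$ and maps $X(N,V)$ onto $X(N,\varphi V)$.

\section{The main axioms}

All games mentioned in the axioms belong to $\Gamma$. The first five axioms on a
solution $\si$ are those of Bhattacharya (2022).

\ax{1}{Pareto Optimality}{PO} $\si(N,V)\subseteq X(N,V)$.

\ax{2}{Non-emptiness for Single Player Games}{NESPG} $\si(N,V)\ne\emptyset$ if
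$|N|=1$.

\ax{3}{Irrelevance of $\si$-empty Coalitions}{IREC} If $I(N,V)\ne\emptyset$ and
$\si$ is empty for the restriction of $V$ to each $S\subset N$ with $|S|\ge2$,
then $\si(N,V)\ne\emptyset$.

\ax{4}{Weak Continuity}{WC} If $V^m\to V$, $V^m(S)=V(S)$ for all $S\subset N$,
$x^m\in\si(N,V^m)$ and $x^m\to x$, then $x\in\si(N,V)$.

\ax{5}{Antimonotonicity}{AM} If $V'\subseteq V$ and $V'(N)=V(N)$, then
$\si(N,V)\subseteq\si(N,V')$.

\ax{6}{Strong Antimonotonicity}{SAM} If $V'\subseteq V$, then
$\si(N,V)\cap V'(N)\subseteq\si(N,V')$.

\medskip
SAM combines AM, which is due to Keiding (1986), with the independence of
irrelevant alternatives of Nash (1950). The core satisfies all six axioms. The
next two depend on a reduction $R$ and a test family $\F$, and concern games with
$|N|\ge2$ and vectors $x\in X(N,V)$.

\ax{7}{Consistency}{CON$(R,\F)$} If $x\in\si(N,V)$, then $x_T\in\si(T,R^x_TV)$
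for all $T\in\F(N)$.

\ax{8}{Converse Consistency}{CCON$(R,\F)$} If $x_T\in\si(T,R^x_TV)$ for all
$T\in\F(N)$, then $x\in\si(N,V)$.

\medskip
For $R=SS$ and the family of all proper coalitions, these axioms are called SSC
and CSSC. Bhattacharya (2022, Theorems 1 and 2) proved that the core is the only
solution on $\Gamma$ satisfying PO, NESPG, SSC and CSSC, and also the only one
satisfying PO, IREC, SSC, WC and AM. We shall use the following standard fact
(compare the ``elevator lemma'' in Thomson, 2011).

\hd{Observation 1} \emph{For any $R$ and $\F$, at most one solution satisfies PO,
NESPG, CON$(R,\F)$ and CCON$(R,\F)$.}

\hd{Proof.} PO and NESPG determine $\si$ for $|N|=1$. For $|N|\ge2$ the set
$\si(N,V)$ consists exactly of the $x\in X(N,V)$ with $x_T\in\si(T,R^x_TV)$ for
all $T\in\F(N)$. Use induction on $|N|$. \eop

The remaining axioms of this section are imposed on the reduction.

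\ax{9}{Closedness}{CL} Let $V^m\to V$, and let $x$ belong to $X(N,V)$ and to
every $X(N,V^m)$. If $y^m\in R^x_TV^m(P)$ for all $m$ and $y^m\to y$, then
$y\in R^x_TV(P)$.

\ax{10}{Scale Invariance}{SI} $R^{\varphi(x)}_T(\varphi V)=R^x_TV$ for every
affine $T$-rescaling $\varphi$.

\ax{$10'$}{Ordinal Invariance}{OI} The same equality holds for every
$T$-rescaling.

\medskip
CL is a closed graph condition with $x$ held fixed, and is weaker than
continuity. SI says that the opportunities of those who stay do not depend on the
units in which the pay-offs of those who leave are recorded. OI implies SI.

The reduction $SS$ plainly satisfies OI. It also satisfies CL. The only case
needing comment is $P=T$. If $x_T\in V^m(T)$ for infinitely many $m$, then both
$x_T$ and $y$ lie in $V(T)$; otherwise $y\le x_T$. Either way $y\in V^x_T(T)$.

The Davis-Maschler and Moulin constructions are finite unions of sections
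$\{y\mid(y,x_Q)\in V(P\cup Q)\}$ with $Q\subseteq N\setminus T$, so they satisfy
CL and OI too. They may yield set functions outside $\Gamma$. This is immaterial
for the statements about the core in Theorems 1(i) and 2: if the core of an
arbitrary set function is defined as above, the proofs apply unchanged.

\section{The main lower bounds}

\hd{Theorem 1} \emph{(i) Let $\si$ be a subsolution of the core that satisfies
SAM and is non-empty for every balanced game in $\Gamma$ (for instance, the core
itself). Let $R$ satisfy CL and SI. If $\si$ satisfies CON$(R,\F)$ and
CCON$(R,\F)$, then $\F$ is full.}

\noindent\emph{(ii) Neither CL nor SI can be dropped. There is a reduction
satisfying OI, and another satisfying CL, under each of which the core is
consistent and conversely consistent with respect to $\F_k$ for every $k\ge1$.}

\medskip
Part (i) rests on two lemmas. Given $(N,V)\in\Gamma$, $x\in X(N,V)$ and
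$T\subset N$, call $V^0$ a \emph{$T$-limit of $V$ at $x$} if $(N,V^0)\in\Gamma$,
$x\in X(N,V^0)$, and there are $T$-rescalings $\varphi^\lambda$, $0<\lambda\le1$,
with $\varphi^\lambda(x)=x$ and $\varphi^\lambda V\to V^0$ as $\lambda\to0$. Call
the limit \emph{affine} if the $\varphi^\lambda$ can be taken affine. A $T$-limit
agrees with $V$ on all coalitions $P\subseteq T$.

\hd{Lemma 1.1} \emph{Let $R$ satisfy CL and let $V^0$ be a $T$-limit of $V$ at
$x$. Suppose that $R$ satisfies OI, or that $R$ satisfies SI and the limit is
affine. Then $R^x_TV\subseteq R^x_TV^0$. If, moreover, $\si$ satisfies SAM and
CON$(R,\F)$, $T\in\F(N)$ and $x\in\si(N,V^0)$, then $x_T\in\si(T,R^x_TV)$.}

\hd{Proof.} Let $y\in R^x_TV(P)$. By invariance, $y\in R^x_T(\varphi^{1/m}V)(P)$
for every $m$. So $y\in R^x_TV^0(P)$ by CL. For the second assertion, consistency
gives $x_T\in\si(T,R^x_TV^0)$. Since $x_T\in R^x_TV(T)$, SAM gives
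$x_T\in\si(T,R^x_TV)$. \eop

Next we construct a balanced game whose only core point is blocked by a proximal
coalition but for the indifference of one member. Let $|N|\ge2$, $h\in N$ and
$S=N\setminus\{h\}$. Define $c\in\R^N$ by $c_h=-|S|$ and $c_i=0$ for $i\in S$.
For $j\in S$ let
\[
G_j(Q)=\begin{cases}
\{y\in\R^Q\mid y(Q)\le0\}&\text{if $h\in Q$ and $|Q|\ge|N|-1$,}\\
[\one_{S\setminus\{j\}}]&\text{if $Q=S$,}\\
[c_Q]&\text{otherwise.}
\end{cases}
\]

\hd{Lemma 1.2} \emph{The game $(N,G_j)$ belongs to $\Gamma$, is balanced, and has
core $\{0\}$.}

\hd{Proof.} Membership of $\Gamma$ is clear. No $G_j(Q)$ contains a strictly
positive vector, so $0$ is in the core. Any core vector $x$ has $x(N)=0$, and for
each $i\in S$ it has $x_i\ge0$ and $x(N\setminus\{i\})\ge0$. Hence $x=0$.

Let $\mathcal B$ be balanced with weights $w_Q$, and let $y_Q\in G_j(Q)$ for all
$Q\in\mathcal B$. We must show that $y(N)\le0$. If $S\notin\mathcal B$, then
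$y(Q)\le0$ for all $Q\in\mathcal B$, so $y(N)=\sum_Qw_Qy(Q)\le0$.

Suppose that $S\in\mathcal B$. Then $y_S\le\one$ and $y_j\le0$. The coalitions
containing $j$ and those containing $h$ have the same total weight, and $S$
contains $j$ but not $h$. So some $Q\in\mathcal B$ contains $h$ but not $j$. If
$Q=N\setminus\{j\}$, then $y(N)=y(Q)+y_j\le0$. Otherwise $|Q|\le|N|-2$, so
$y_h\le-|S|$ and again $y(N)\le0$. \eop

\hd{Proof of part (i) of Theorem 1.} Suppose that $S=N\setminus\{h\}$ is not in
$\F(N)$. Define a game $(N,W)$ by
\begin{equation}\label{W}
W(N)=[0],\qquad W(S)=[\one_S],\qquad W(Q)=[c_Q]\ \text{ for all other }Q.
\end{equation}
Then $0\in X(N,W)$, and $S$ is the only coalition that blocks $0$. For $j\in S$,
obtain $W_j$ from $W$ by replacing $W(S)$ with $[\one_{S\setminus\{j\}}]$. By
Lemma 1.2, $\si(N,G_j)=\{0\}$. Since $W_j\subseteq G_j$, SAM gives
$0\in\si(N,W_j)$.

Take any $T\in\F(N)$. As $T$ is neither $S$ nor $N$, there is some
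$j\in S\setminus T$. Multiply the pay-offs of $j$ by $\lambda$. This affine
$T$-rescaling fixes $0$, and since $c_j=0$ it changes no set in (\ref{W}) except
$W(S)$. Letting $\lambda\to0$, we see that $W_j$ is an affine $T$-limit of $W$ at
$0$. By Lemma 1.1, $0_T\in\si(T,R^0_TW)$.

This holds for all $T\in\F(N)$, so $0\in\si(N,W)$ by converse consistency. But
$S$ blocks $0$, which contradicts $\si\subseteq C$. \eop

For part (ii), and again in Section 5, we need a supply of reductions. Given
$(N,V)\in\Gamma$ and $x\in X(N,V)$, put $\hat x_j=\max\{x_j,b_j\}$. For a
coalition $P\subseteq T$ and a set $Q\subseteq N\setminus T$ put
\[ V(P|Q)=\{y\in\R^P\mid(y,\hat x_Q)\in V(P\cup Q)\}, \]
so that $V(P|\emptyset)=V(P)$. These sets are closed and comprehensive.

\hd{Lemma 1.3} \emph{Suppose that, for each coalition $P\subseteq T$, the set
$V'(P)$ is closed and comprehensive and
\[ V(P)\subseteq V'(P)\subseteq[x_P]\cup\bigcup_{Q\subseteq N\setminus T}V(P|Q). \]
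Then $(T,V')\in\Gamma$.}

\hd{Proof.} Since $\hat x\ge b$, C1 for $V$ shows that
$\{y\in V'(P)\mid y\ge b_P\}$ is bounded. In particular $V'(P)\ne\R^P$. As
$\max V'(\{i\})\ge b_i$ for all $i\in T$, C1 holds for $V'$. \eop

\hd{Proof of part (ii) of Theorem 1.} In each example we verify consistency for
all proper coalitions and converse consistency for $\F_1$. This gives both axioms
for every $\F_k$.

\medskip\noindent CL: Let $R^x_TV(P)$ be the closure of
\[
[x_P]\cup V(P)\cup\bigcup_{\emptyset\ne Q\subseteq N\setminus T}
\{y\mid(y,z)\in V(P\cup Q)\text{ for some }z\gg\hat x_Q\}.
\]
This is a reduction by Lemma 1.3. It satisfies OI, because the pay-offs of a
departing player enter only through order comparisons.

Let $x\in C(N,V)$. If $P$ blocked $x_T$ in the reduced game, the displayed union
itself would contain some $y\gg x_P$. Then $P$ or some $P\cup Q$ would block $x$.
So the core is consistent. Conversely, let $x\in X(N,V)$ and let $x_i$ be in the
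core of the reduced game on $\{i\}$ for every $i$. Then $x\ge b$, so $\hat x=x$.
If $S$ blocked $x$ by means of $y$, then for $i\in S$ we would have
$y_i\in R^x_{\{i\}}V(\{i\})$ and $y_i>x_i$, a contradiction.

\medskip\noindent SI: Let
\[ e(V,x)=\max\{t\in\R\mid x_S+t\one\in V(S)\text{ for some coalition }S\subseteq N\} \]
and $R^x_TV(P)=[x_P+e(V,x)\one]$. The maximum exists by Definition 1. It is
non-negative, and it is zero exactly when $x\in C(N,V)$. So $R$ is a reduction,
and for each $T$ we have $x_T\in C(T,R^x_TV)$ if and only if $x\in C(N,V)$. By
comprehensiveness, $|e(V,x)-e(V',x)|$ is at most the largest Hausdorff distance
between $V(S)$ and $V'(S)$. Hence CL holds. \eop

The game (\ref{W}) is not an isolated example. The next result shows that, in
wide generality, whatever passes the test of strong secession passes the test of
every competing reduction.

\hd{Theorem 2} \emph{Let $R$ satisfy CL and let the core satisfy CON$(R,\F)$. Let
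$(N,V)\in\Gamma$, $x\in X(N,V)$ and $T\in\F(N)$. Suppose that either}

\emph{(a) $R$ satisfies SI and $(N,V)$ is bounded above; or}

\emph{(b) $R$ satisfies OI and $x\in I(N,V)$.}

\noindent\emph{Then $x_T\in C(T,V^x_T)$ implies $x_T\in C(T,R^x_TV)$.}

\medskip
We use one lemma for each case.

\hd{Lemma 2.1} \emph{Let $(N,V)$ be bounded above, $x\in X(N,V)$ and
$T\subset N$. Then $V$ has an affine $T$-limit at $x$ in which only coalitions
contained in $T$ can block $x$.}

\hd{Proof.} For $j\notin T$ let $\varphi^\lambda_j(t)=x_j+\lambda(t-x_j)$. Put
$V^0(S)=V(S)$ for $S\subseteq T$. For any other $S$ write $P=S\cap T$ and
$Q=S\setminus T$, let $A$ be the closure of $\{y_P\mid y\in V(S)\}$, and put
\[ V^0(S)=A\times[x_Q]. \]
(The first factor is omitted if $P=\emptyset$.) Then $(N,V^0)$ is a game, it is
bounded above, and $x\in V^0(N)$. No coalition meeting $N\setminus T$ blocks $x$
in $V^0$. In particular $x\in X(N,V^0)$.

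It remains to prove convergence for $S\not\subseteq T$. Fix $\epsilon>0$. The
integer vectors $(\lfloor y_i/\epsilon\rfloor)_{i\in P}$, $y\in V(S)$, form a set
that is bounded above. By the lemma of Dickson (1913), such a set has finitely
many maximal elements, and each of its elements lies below one of them. So there
are $y^1,\dots,y^r\in V(S)$ with
\[ A\subseteq[y^1_P+\epsilon\one]\cup\dots\cup[y^r_P+\epsilon\one]. \]
(If $P=\emptyset$, take any one point of $V(S)$.) For all small $\lambda$ and all
$j\in Q$ we have $\lambda(y^s_j-x_j)\ge-\epsilon$ for $s=1,\dots,r$, and
$\lambda(y_j-x_j)\le\epsilon$ for every $y\in V(S)$.

By the first inequality, each $z\in V^0(S)$ satisfies
$z-\epsilon\one\le\varphi^\lambda(y^s)$ for some $s$, so
$z-\epsilon\one\in\varphi^\lambda V(S)$. By the second,
$\varphi^\lambda(y)-\epsilon\one\in V^0(S)$ for each $y\in V(S)$. Thus the
Hausdorff distance is at most $\epsilon$. \eop

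\hd{Lemma 2.2} \emph{Let $(N,V)\in\Gamma$, $x\in X(N,V)\cap I(N,V)$, $T\subset N$
and $d>0$. Let $\psi_j$ be the identity for $j\in T$, and let
\[ \psi_j(t)=t-\min\{d,\max\{t-x_j,0\}\}\qquad\text{for }j\notin T. \]
Then $V^0(S)=\psi(V(S))$ defines a $T$-limit of $V$ at $x$. If $d$ is large
enough, only coalitions contained in $T$ can block $x$ in $V^0$.}

\hd{Proof.} Each $\psi_j$ is continuous, non-decreasing and onto, and
$t-d\le\psi_j(t)\le t$. Hence $\psi([y])=[\psi(y)]$, so $V^0(S)$ is comprehensive,
and $V^0\subseteq V$. If $\psi(y^m)\to z$ with $y^m\in V(S)$, then $(y^m)$ is
bounded, and any of its limit points $y\in V(S)$ has $\psi(y)=z$. So $V^0(S)$ is
closed. Since $b\le x$, we have $\psi(b)=b$, and therefore $V^0$ inherits C1 from
$V$. Also $\psi(x)=x$, so $x\in X(N,V^0)$.

The maps $\varphi^\lambda_j(t)=\lambda t+(1-\lambda)\psi_j(t)$ form a
$T$-rescaling that fixes $x$, and $|\varphi^\lambda_j-\psi_j|\le\lambda d$
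everywhere. Hence $\varphi^\lambda V\to V^0$.

By C1, for large $d$ we have $y\le x_S+d\one$ whenever $y\in V(S)$ and
$y\ge b_S$. Suppose that $y\in V(S)$ and $\psi(y)\gg x_S$. Then
$y\ge\psi(y)\ge b_S$, so any $j\in S\setminus T$ would have $y_j\le x_j+d$ and
$\psi_j(y_j)\le x_j$. Thus $S\subseteq T$. \eop

\hd{Proof of Theorem 2.} Take the $T$-limit $V^0$ from Lemma 2.1 in case (a), and
from Lemma 2.2 with $d$ large in case (b). By (\ref{ss}), no coalition contained
in $T$ blocks $x$ in $V$, and so none does in $V^0$. Hence $x\in C(N,V^0)$. Apply
Lemma 1.1 with $\si=C$. \eop

For an illustration, let $|N|\ge3$ and $S=N\setminus\{h\}$. Consider the hedonic
game in which each player gets $0$ in $N$, each member of $S$ gets $1$ in $S$,
and every other coalition gives its members $-1$. Let $V(Q)$ be the comprehensive
hull of the pay-off vectors of the partitions of $Q$. The core contains
$(\one_S,-1)$. The vector $0$ is individually rational and strongly Pareto
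optimal, and only $S$ blocks it. Theorem 2 shows that it passes every test other
than $T=S$, simultaneously for all reductions satisfying CL and SI under which
the core is consistent.

We can now say exactly which coalitions the two characterizations of Bhattacharya
(2022) require.

\hd{Theorem 3} \emph{For a test family $\F$ the following are equivalent.}

\emph{(a) $\F$ is full.}

\emph{(b) For some reduction $R$ satisfying CL and SI, the core is the only
solution on $\Gamma$ satisfying PO, NESPG, CON$(R,\F)$ and CCON$(R,\F)$.}

\emph{(c) For some reduction $R$ satisfying CL and SI, the core is the only
solution on $\Gamma$ satisfying PO, IREC, CON$(R,\F)$, WC and AM.}

\noindent\emph{When these hold, one can take $R=SS$ in both (b) and (c).}

\hd{Proof.} Let $\F$ be full and $R=SS$. Every proper coalition lies in a
proximal one, so by (\ref{ss}) the core satisfies both consistency axioms.
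Observation 1 gives (b). For $P\subset T\subset N$, the strong secession reduced
game of $(T,V^x_T)$ on $P$ at $x_T$ is $(P,V^x_P)$. Removing one player at a time,
we see that PO and CON$(SS,\F)$ imply SSC. So (c) follows from Theorem 2 of
Bhattacharya (2022).

Theorem 1 shows that (b) implies (a). Finally, assume (c) and suppose that a
proximal coalition $S_0$ of some $N_0$ is not in $\F(N_0)$. If $(N_0,V)$ is
bounded above, put
\[ \si(N_0,V)=\{x\in V(N_0)\mid\text{no coalition other than $S_0$ blocks $x$}\}. \]
For all other games let $\si$ be the core. Then $C\subseteq\si$, and the game
(\ref{W}) shows that $\si\ne C$. We obtain a contradiction by checking the five
axioms. PO is clear.

\medskip\noindent IREC: Wherever $\si$ is empty, so is the core. So IREC for $\si$
follows from IREC for the core.

\medskip\noindent AM: Shrinking the sets of proper coalitions creates no new
blocking, and a game that is bounded above remains so.

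\medskip\noindent WC: If $V^m\to V$, then for large $m$ the game $V^m$ is bounded
above if and only if $V$ is. If also $x^m\in V^m(N)$ and $x^m\to x$, then
$x\in V(N)$, and any coalition that blocks $x$ in $V$ blocks $x^m$ in $V^m$ for
large $m$. WC follows.

\medskip\noindent CON$(R,\F)$: For core vectors this holds by (c). Any other
$x\in\si(N,V)$ belongs to a game on $N_0$ that is bounded above, and is blocked
by $S_0$ alone. No $T\in\F(N_0)$ contains $S_0$. So (\ref{ss}) and Theorem 2(a)
give $x_T\in C(T,R^x_TV)\subseteq\si(T,R^x_TV)$. \eop

\section{Small reduced games and their implications}

If only reduced games with at most $k$ players are allowed, the core is in
general out of reach. We now determine how close to it one can come. Say that a
solution \emph{has order $k$} if it satisfies CON$(R,\F_k)$ and CCON$(R,\F_k)$
for some reduction $R$ satisfying CL and OI.

\hd{Definition 5} Let $k\ge1$. A coalition $S$ \textbf{$k$-blocks} $x$ if there
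is $y\in V(S)$ with $y\ge x_S$ and with $y_i>x_i$ for at least $\min\{k,|S|\}$
players $i\in S$. The \textbf{lower} and \textbf{upper $k$-cores} are
\begin{align*}
C_k(N,V)&=\{x\in X(N,V)\mid\text{no coalition $S\subset N$ $k$-blocks $x$}\},\\
C^k(N,V)&=\{x\in X(N,V)\mid\text{no coalition $S$ with $|S|\le k$ blocks $x$}\}.
\end{align*}

We have $C_k\subseteq C\subseteq C^k$, with equality throughout when
$|N|\le k+1$. For non-level games $C_k=C$. For every $N$ with $|N|\ge k+2$ both
inclusions can be strict: $0\in C(N,G_j)\setminus C_k(N,G_j)$ and
$0\in C^k(N,W)\setminus C(N,W)$. Two further standard axioms are needed.

\ax{11}{Anonymity}{AN} $\si(N,\pi V)=\pi\si(N,V)$ for each permutation $\pi$ of
$N$, where $\pi$ acts by renaming the players.

\ax{12}{Translation Covariance}{TC} $\si(N,V+a)=\si(N,V)+a$ for each $a\in\R^N$,
where $(V+a)(S)=V(S)+a_S$.

\hd{Theorem 4} \emph{Let $k\ge1$.}

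\noindent\emph{(i) Both $C_k$ and $C^k$ have order $k$ and satisfy PO, NESPG,
SAM, AN and TC.}

\noindent\emph{(ii) If $\si$ has order $k$, satisfies SAM and contains the core,
then $C^k\subseteq\si$.}

\noindent\emph{(iii) If $\si$ has order $k$, satisfies SAM, AN and TC and is
contained in the core, then $\si\subseteq C_k$.}

\medskip
By Observation 1, part (i) also axiomatizes each of these two solutions on
$\Gamma$.

\hd{Proof.} $(i)$: The five listed axioms are immediate from Definition 5. For
$C^k$ use $SS$. On games with at most $k$ players $C^k$ is the core, so both
consistency axioms follow from (\ref{ss}). For $C_k$ define
\[
R^x_TV(P)=\begin{cases}
[x_P]\cup V(P)&\text{if }|P|<k,\\
[x_P]\cup\bigcup\{V(P|Q)\mid Q\subseteq N\setminus T,\ P\cup Q\ne N\}&\text{if }|P|\ge k.
\end{cases}
\]
This is a reduction by Lemma 1.3. It satisfies OI, since
$\max\{\varphi_j(x_j),\varphi_j(b_j)\}=\varphi_j(\hat x_j)$. For CL, let
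$V^m\to V$. The corresponding vectors $\hat x^m$ converge to $\hat x$. Along a
subsequence, either $y^m\in[x_P]$ throughout, or
$(y^m,\hat x^m_Q)\in V^m(P\cup Q)$ for one fixed set $Q$ (possibly empty)
occurring in the definition. Both conditions pass to the limit.

Let $x\in C_k(N,V)$, so that $\hat x=x$. Suppose that a coalition $P\subseteq T$
$k$-blocks $x_T$ in the reduced game by means of $y$. Then $y\notin[x_P]$. If
$|P|<k$, then $P$ blocks $x$ in $V$. If $|P|\ge k$, then some proper coalition
$P\cup Q$ of $N$ $k$-blocks $x$ by means of $(y,x_Q)$. Both are impossible. As
this covers $P=T$ as well, $x_T\in C_k(T,R^x_TV)$.

Conversely, let $x\in X(N,V)$ and $x_T\in C_k(T,R^x_TV)$ for all $T\in\F_k(N)$.
Since $V(T)\subseteq R^x_TV(T)$, no such $T$ blocks $x$. In particular
$\hat x=x$. Suppose that $S\subset N$ with $|S|>k$ $k$-blocks $x$ by means of
$y$. Choose $T\subset S$ with $|T|=k$ and $y_T\gg x_T$. By comprehensiveness
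$y_T\in V(T|S\setminus T)\subseteq R^x_TV(T)$, contrary to
$x_T\in X(T,R^x_TV)$. So $x\in C_k(N,V)$.

\medskip\noindent $(ii)$: Let $R$ be a reduction for which $\si$ has order $k$.
The case $|N|=1$ is trivial. Let $|N|\ge2$, $x\in C^k(N,V)$ and $T\in\F_k(N)$.
Then $x\in I(N,V)$ and no coalition contained in $T$ blocks $x$. By Lemma 2.2
there is a $T$-limit $V^0$ of $V$ at $x$ with $x\in C(N,V^0)\subseteq\si(N,V^0)$.
By Lemma 1.1, $x_T\in\si(T,R^x_TV)$. Converse consistency gives $x\in\si(N,V)$.

\medskip\noindent $(iii)$: Again let $R$ be a reduction for which $\si$ has order
$k$. Suppose that $x\in\si(N,V)\setminus C_k(N,V)$. By TC we may take $x=0$. Some
$S\subset N$ $k$-blocks $0$, and $|S|>k$ because $0$ is in the core. So
$d\one_P\in V(S)$ for some $d>0$ and some $P\subset S$ with $|P|=k$. Choose $M>0$
such that $-M\one\in V(Q)$ for every coalition $Q\subseteq N$. For $A\subseteq S$
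define
\[ H_A(N)=[0],\qquad H_A(S)=[d\one_A],\qquad H_A(Q)=[-M\one]\ \text{ for all other }Q. \]
Since $H_P\subseteq V$, SAM gives $0\in\si(N,H_P)$. By AN the same holds for every
$H_A$ with $|A|=k$, and then by SAM for every $H_A$ with $|A|\le k$.

Now $0\in X(N,H_S)\cap I(N,H_S)$. For $T\in\F_k(N)$, Lemma 2.2 with this $d$
shows that $H_{S\cap T}$ is a $T$-limit of $H_S$ at $0$. As $|S\cap T|\le k$,
Lemma 1.1 gives $0_T\in\si(T,R^0_TH_S)$. By converse consistency
$0\in\si(N,H_S)$. But $S$ blocks $0$ in $H_S$, which contradicts
$\si\subseteq C$. \eop

\section{A concluding remark}

We have used the same reduction for consistency and for its converse, whereas
Hwang (2013) combines two different ones. When $U$ is finite, that device does
not circumvent the bound on converse consistency. Suppose that the core satisfies
CCON$(R,\F)$, where $R$ satisfies CL and SI and $\F(U)$ omits a proximal
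coalition. The proof of Theorem 1(i), applied to $N=U$, yields a game $(U,V)$, a
vector $x\in C(U,V)$ and a coalition $T\in\F(U)$ with $x_T\notin C(T,R^x_TV)$.
Delete this one vector from the core of this one game. The resulting solution
still satisfies PO, NESPG and CCON$(R,\F)$. Since $(U,V)$ is never a reduced
game, it also satisfies every axiom CON$(R',\F')$ that the core satisfies. We
have not settled the case of two different reductions with infinitely many
potential players.

\section*{References}

\begin{description}

\item Bhattacharya, A. (2022). ``A look back at the core of games in
characteristic function form: some new axiomatization results''.
arXiv:2208.01690.

\item Davis, M. and M. Maschler (1965). ``The kernel of a cooperative game''.
\emph{Naval Research Logistics Quarterly}, \textbf{12}, 223--259.

\item Dickson, L. E. (1913). ``Finiteness of the odd perfect and primitive
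abundant numbers with $n$ distinct prime factors''. \emph{American Journal of
Mathematics}, \textbf{35}, 413--422.

\item Hwang, Y.-A. (2013). ``On the core: complement-reduced game and max-reduced
game''. \emph{International Journal of Game Theory}, \textbf{42}, 339--355.

\item Keiding, H. (1986). ``An axiomatization of the core of a cooperative
game''. \emph{Economics Letters}, \textbf{20}, 111--115.

\item Klaus, B. (2017). ``Consistency and its converse for roommate markets''.
\emph{Games and Economic Behavior}, \textbf{104}, 43--58.

\item Moulin, H. (1985). ``The separability axiom and equal-sharing methods''.
\emph{Journal of Economic Theory}, \textbf{36}, 120--148.

\item Nagahisa, R. and T. Yamato (1992). ``A simple axiomatization of the core of
cooperative games with a variable number of players''. Working Paper No. 138,
Toyama University.

\item Nash, J. F. (1950). ``The bargaining problem''. \emph{Econometrica},
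\textbf{18}, 155--162.

\item Peleg, B. (1985). ``An axiomatization of the core of cooperative games
without side payments''. \emph{Journal of Mathematical Economics}, \textbf{14},
203--214.

\item Peleg, B. (1992). ``Axiomatizations of the core'' in \emph{Handbook of Game
Theory}, Vol. 1 (R. J. Aumann and S. Hart, Eds.), pp. 397--412. Amsterdam:
Elsevier.

\item Scarf, H. (1967). ``The core of an $N$ person game''. \emph{Econometrica},
\textbf{35}, 50--69.

\item Serrano, R. and O. Volij (1998). ``Axiomatizations of neoclassical concepts
for economies''. \emph{Journal of Mathematical Economics}, \textbf{30}, 87--108.

\item Shapley, L. S. (1969). ``Utility comparison and the theory of games'' in
\emph{La D\'ecision}, pp. 251--263. Paris: CNRS.

\item Tadenuma, K. (1992). ``Reduced games, consistency, and the core''.
\emph{International Journal of Game Theory}, \textbf{20}, 325--334.

\item Thomson, W. (1994). ``Consistent extensions''. \emph{Mathematical Social
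Sciences}, \textbf{28}, 35--49.

\item Thomson, W. (2011). ``Consistency and its converse: an introduction''.
\emph{Review of Economic Design}, \textbf{15}, 257--291.

\end{description}

\end{document}
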